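\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{asu}[defn]{Assumption}

\title[Static arbitrage and networks of polynomial size]{Which static arbitrage strategies can\\ neural networks of polynomial size detect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
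Neufeld and Sester showed that a single neural network can detect model-free static arbitrage under all market conditions, but gave no bound on its size. We study what networks of polynomial size can do, measuring an arbitrage by the trading fee that it survives. Stock prices lie in a box, and the options are either Lipschitz payoffs on boundedly many stocks each or basket calls on arbitrarily many. A \emph{pseudo-model} prices each option by its own probability measure, subject only to a common positive semidefinite matrix of second moments. If a fee covers the distance from every pseudo-model to a true model, then ReLU networks of polynomial size and polylogarithmic depth, whose strategies always have nonnegative payoff, detect all arbitrage of a prescribed magnitude that survives a slightly larger fee. If it does not, then no such networks of polynomial size exist at any depth, assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. We also prove that, when vanilla calls carry no fee, the critical fee of every Lipschitz payoff is within absolute constant factors of its distance from the vanilla portfolios, whatever the number of underlying stocks.
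\end{abstract}

\maketitle

\section{Introduction}

Static arbitrage among options on one stock can be found by linear programming, see \cite{CRW}. For options on several stocks one faces a semi-infinite program whose exact solution is NP-hard, see \cite{BP,Wang}. The available methods are relaxations, such as the semidefinite tests of \cite{dA}, or cutting-plane schemes that call a mixed-integer solver, as in \cite{NPX}. That computational limits can sustain the mispricing of derivatives was argued in \cite{ABBG}. These works do not determine how profitable a static arbitrage can be and still escape every efficient method.

Neufeld and Sester \cite{NS} proposed to do the hard work offline. For a given market they obtain one neural network which maps any strikes and quotes to a strategy with nonnegative payoff and nearly minimal price. Their motivation is fast execution in markets with many securities. Their proof, which rests on Michael's selection theorem and universal approximation, bounds neither the size nor the depth of the network.

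The goal of this paper is to find the exact reach of networks of polynomial size. We call a network \emph{safe} if its strategy always has nonnegative payoff, and we ask for which trading fees it can find the arbitrage that survives the fee. We work with a box as prediction set, and with Lipschitz payoffs on boundedly many stocks or with basket calls of arbitrary size.

The answer has the form of a fundamental theorem of asset pricing. Classically, absence of arbitrage means that one probability measure prices all options. For networks of polynomial size this role is played by a \emph{pseudo-model}. Here every option has its own measure, and these need only fit one positive semidefinite matrix of second moments of vanilla payoffs. Call a fee \emph{sufficient} if the prices of every pseudo-model are within that fee of the prices of a true model. Theorem~\ref{thm_main} states the following.
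\begin{itemize}
\item If the fee is sufficient, then safe networks of polynomial size and polylogarithmic depth detect the arbitrage that survives any slightly larger fee. For flat fees they earn, up to $\varepsilon$, as much as a computationally unlimited trader who pays that larger fee.
\item If the fee is not sufficient, then for some slightly larger fee, safe networks of polynomial size cannot even guarantee to output \emph{some} arbitrage of fixed magnitude. This holds at any depth, and although the network may depend on the market in an arbitrary way. This part assumes the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
\end{itemize}
Our second main result, Theorem~\ref{thm_fee}, is unconditional and evaluates the criterion. If vanilla calls carry no fee, then the least sufficient flat fee of a Lipschitz payoff $\psi$ lies between $D(\psi)/265$ and $2D(\psi)$, where $D(\psi)$ is the uniform error of its best static hedge in single-stock claims. The constants do not depend on the payoff or on the number of stocks. Under the complexity assumptions above, therefore, every Lipschitz payoff that is not a sum of single-stock payoffs gives rise to markets in which the networks of \cite[Proposition~2.7]{NS}, with ReLU activation, need superpolynomial size.

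The closest earlier work is Raghavendra's theorem \cite{Rag} that, under the Unique Games Conjecture, a semidefinite program gives the optimal approximation for every constraint satisfaction problem of finite alphabet and arity. The robustness and fast solution of that program are due to \cite{RS,Ste}, and its implementation by graph neural networks to \cite{Yau}. The reduction behind our Theorem~\ref{thm_lift} is Raghavendra's. We prove it in full because we need control of individual prices rather than of one objective value. In those works the objective is given, whereas a detector must find the portfolio and certify its payoff. For the maximum cut problem this dual task was studied in \cite{BCST}. What we add is the characterization of detectable arbitrage, a shallow detector whose loss is charged per traded contract, the hardness of finding any arbitrage at all, and the dimension-free estimate of Theorem~\ref{thm_fee}.

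The remainder of this paper is organized as follows. Section~\ref{sec_main} contains the setting and the main results, and Section~\ref{sec_exa} treats concrete options. Section~\ref{sec_tech} states two technical results on pseudo-models. All proofs are in Section~\ref{sec_proofs}.

\section{Detection of static Arbitrage Strategies in polynomial size}\label{sec_main}

\subsection{Setting}
We scale stock prices, strikes and payoffs to $[0,1]$. A \emph{catalogue} is a set $\F$ of payoffs $\psi:[0,1]^{k_\psi}\times[0,1]\to[0,1]$, whose last argument is the strike. A \emph{market} $\M$ over $\F$ consists of $d$ stocks with terminal prices $S\in[0,1]^d$ and a list of $N$ options
\[
\Psi_j(S,K_j)=\psi_j(S_{I_j},K_j),\qquad j=1,\dots,N.
\]
Here $\psi_j\in\F$ and $I_j$ is a tuple of distinct stocks. The list may contain repetitions. We put $|\M|:=d+N+2$.

The market conditions are the strikes $K\in[0,1]^N$ and the ask and bid prices $\pi=(\pi_j^+,\pi_j^-)_j\in[0,1]^{2N}$. We write $\sigma=+1$ for buying and $\sigma=-1$ for selling. A strategy $(a,h)\in\R\times[0,1]^{2N}$ has payoff and price
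\[
\mathcal I_S(K,a,h):=a+\sum_{j,\sigma}\sigma h_j^\sigma\Psi_j(S,K_j),\qquad f(\pi,a,h):=a+\sum_{j,\sigma}\sigma h_j^\sigma\pi_j^\sigma .
\]
Let $\Gamma(K)$ be the set of strategies with $\mathcal I_S\ge0$ for all $S$, and let $V(K,\pi):=\min_{\Gamma(K)}f(\pi,\cdot)$. An element of $\Gamma(K)$ with price at most $-\varepsilon$ is an \emph{arbitrage of magnitude $\varepsilon$}. Since $a\geq-N$ on $\Gamma(K)$, this is the setting of \cite{NS} with $\underline a=-N$ and $\overline H=1$. Eliminating $a$ gives
\begin{equation}\label{eq_V}
-V(K,\pi)=\max_{h\in[0,1]^{2N}}\ \min_{S\in[0,1]^d}\ \sum_{j,\sigma}h_j^\sigma\,\sigma\big(\Psi_j(S,K_j)-\pi_j^\sigma\big).
\end{equation}

A \emph{fee schedule} $\tau=(\lambda,(t_\psi)_{\psi\in\F})$ consists of a markup $\lambda\ge1$ and flat fees $t_\psi\ge0$. For $\delta\geq 0$ we set
\[
\widetilde\pi_j^\sigma:=\lambda^{\sigma}\pi_j^\sigma+\sigma(t_{\psi_j}+\delta),\qquad V_{\tau,\delta}(K,\pi):=V(K,\widetilde\pi),
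\]
where $\lambda^\sigma$ is a power of $\lambda$, and $V$ is defined by the same formula for all real quotes. Thus $-V_{\tau,\delta}$ is the best riskless profit of a trader who pays $\tau$ and a further $\delta$ per contract.

\subsection*{Neural Networks}
We use feedforward networks $\NN:\R^{3N}\to\R^{1+2N}$ with ReLU activation and real parameters. The \emph{depth} is the number of layers. The \emph{size} is the least $s$ such that there are at most $s$ parameters, each of absolute value at most $2^s$. A network is \emph{safe} for $\M$ if $\NN(K,\pi)\in\Gamma(K)$ for all $(K,\pi)\in[0,1]^{3N}$. This is property (i) of \cite[Proposition~2.7]{NS}.

\subsection{Main results}
We impose the following conditions on the catalogue and the fees.

\begin{asu}\label{asu_F}~
\begin{itemize}
\item[(i)] There is $L$ such that every $\psi\in\F$ is $L$-Lipschitz for the maximum norm.
\item[(ii)] For every $\rho>0$ there is $k\in\N$ with the following property. Every $\psi\in\F$ is uniformly within $\rho$ of a convex combination of at most $(k_\psi+2)^k$ functions $\psi'(S_I,K)$. Here $\psi'\in\F$, $k_{\psi'}\le k$, $t_{\psi'}\le t_\psi$, and $I$ is a tuple of distinct arguments of $\psi$.
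\end{itemize}
\end{asu}

\begin{rem}
Condition (ii) is trivial if $\sup_\psi k_\psi<\infty$. The assumption also holds for the catalogue of all basket and spread calls $(\varphi(S)-K)^+$, where $\varphi$ is an affine map from a cube of any dimension to $[0,1]$, provided $t_\psi$ is a nondecreasing function of $k_\psi$. Indeed, $\varphi$ is a convex combination of $0$, $1$ and one of $S_i$, $1-S_i$ for each $i$. The mean of $k$ independent samples from this combination is again such a map, depends on at most $k$ stocks, and differs from $\varphi(S)$ by at most $k^{-1/2}$ in expectation.
\end{rem}

A \emph{model} is a probability measure $Q$ on $[0,1]^d$. For a finite set $\Omega\subset[0,1]$, let $\V$ be the space of vanilla portfolios, that is, of functions $\sum_ig_i(S_i)$ on $\Omega^d$.

\begin{defn}[Pseudo-models and sufficient fees]\label{def_pseudo}
A \emph{pseudo-model} consists of a finite set $\Omega\subset[0,1]$, a probability measure $\mu_j$ on $\Omega^{I_j}$ for each option $j$, and a positive semidefinite symmetric bilinear form on $\V$ such that
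\[
\langle g,g'\rangle=\E_{\mu_j}[gg']\qquad\text{whenever $g,g'\in\V$ depend only on }S_{I_j}.
\]
Its prices are $p_j:=\E_{\mu_j}\Psi_j(S,K_j)$. The schedule $\tau$ is \emph{sufficient} if for every market over $\F$, all strikes and every pseudo-model there is a model $Q$ with
\[
p_j/\lambda-t_{\psi_j}\ \le\ \E_Q\Psi_j(S,K_j)\ \le\ \lambda p_j+t_{\psi_j}\qquad\text{for all }j.
\]
\end{defn}

Taking $g'=1$ shows that all $\mu_j$ with $i\in I_j$ give stock $i$ the same marginal law, which we call $\nu_i$.

\begin{asu}\label{asu_C}
The Unique Games Conjecture, recalled in Section~\ref{sec_tech}, holds, and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
\end{asu}

A proof of the conjecture has been announced in the preprint \cite{OAI}. Given that result, the only remaining hypothesis is that $\mathsf{NP}$ has no Boolean circuits of polynomial size.

\begin{thm}[Networks of polynomial size detect arbitrage exactly above the sufficient fees]\label{thm_main}
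Let Assumption~\ref{asu_F} hold, and consider the following statements.
\begin{itemize}
\item[(i)] The fee schedule $\tau$ is sufficient.
\item[(ii)] For every $\delta>0$ there is $C$ such that for every market $\M$ over $\F$ and every $\varepsilon\in(0,1)$ there is a safe network of size at most $(|\M|/\varepsilon)^C$ and depth at most $(\log_2(|\M|/\varepsilon))^C$ with
\[
f\big(\pi,\NN(K,\pi)\big)\le \lambda^{-1}V_{\tau,\delta}(K,\pi)+\varepsilon\qquad\text{for all }(K,\pi)\in[0,1]^{3N}.
\]
\item[(iii)] For every $\delta>0$ there are $C,c>0$ such that every market $\M$ over $\F$ has a safe network of size at most $|\M|^C$ which outputs an arbitrage of magnitude $c$ whenever $V_{\tau,\delta}(K,\pi)\le-1$.
\end{itemize}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Under Assumption~\ref{asu_C} the three statements are equivalent.
\end{thm}

Now fix one Lipschitz payoff $\psi$, and let the catalogue consist of $\psi$ and the vanilla call $(S_1-K)^+$. Take $\lambda=1$ and no fee on vanilla calls. The \emph{critical fee} $t^*(\psi)$ is the least $t_\psi$ for which this schedule is sufficient. The minimum exists because the model prices of a market form a compact set. We compare it with
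\[
D(\psi):=\sup_{K\in[0,1]}\ \inf_{g_i\in C([0,1])}\ \max_{S\in[0,1]^{k_\psi}}\Big|\psi(S,K)-\sum_i g_i(S_i)\Big|.
\]

\begin{thm}[The critical fee is comparable to the vanilla hedging error]\label{thm_fee}
For every Lipschitz payoff $\psi$ on any number of stocks,
\[
\tfrac1{265}\,D(\psi)\ \le\ t^*(\psi)\ \le\ 2D(\psi).
\]
\end{thm}

\begin{rem}
The lower bound in Theorem~\ref{thm_main} is a worst-case statement over markets and quotes. It concerns safe networks, not classifiers that output no strategy. The upper bound is an explicit construction, with a constant $C$ that depends on $\delta$, $\lambda$ and the catalogue. We do not claim that gradient descent finds these networks.
\end{rem}

\section{Critical Fees in concrete Markets}\label{sec_exa}

Sufficiency involves no notion of computation, and small examples often decide it.

\begin{prop}\label{prop_exa}~
\begin{itemize}
\item[(i)] For the catalogue consisting of the exchange straddle $|S_1-S_2|$ alone, and $\lambda=1$, the fee $t$ is sufficient if and only if
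\[
t\ \ge\ \max_{-1\le r\le1}\Big(\frac{1-r}2-\frac{\arccos r}{\pi}\Big)=0.1052\ldots
\]
\item[(ii)] For the exchange option $(S_1-S_2)^+$ with flat fee $0$, no markup $\lambda<\infty$ is sufficient.
\item[(iii)] The index call $\psi(S,K)=(\frac1k\sum_{i=1}^kS_i-K)^+$ has $t^*(\psi)\ge\frac1{32}-\frac1{8\sqrt k}$.
\end{itemize}
\end{prop}

Under Assumption~\ref{asu_C}, part (ii) says that safe networks of polynomial size miss arbitrage which would survive multiplying every ask by $1000$ and dividing every bid by $1000$. Part (iii) says that diversification does not make the critical fee small. Parts (i) and (ii) are the counterparts of known results on maximum cut \cite{GW,FS,KKMO} and sparsest cut \cite{KV}.

\section{Computing and disguising pseudo-models}\label{sec_tech}

\subsection{Setting}
Boolean circuits consist of NOT gates and binary AND gates. A \emph{unique game} is a finite bipartite multigraph in which each edge $e=(u,v)$ carries a permutation $\kappa_e$ of $\{1,\dots,R\}$. A labelling $\Lambda$ of the vertices satisfies $e$ if $\Lambda(v)=\kappa_e(\Lambda(u))$. The \emph{value} of the game is the largest fraction of edges that a labelling satisfies. The Unique Games Conjecture \cite{Khot} asserts that for every $\zeta\in(0,\frac12)$ there is $R$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

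\subsection{Results}
The first result computes, in parallel, pseudo-prices under which a given portfolio is worth hardly more than in its worst scenario.

\begin{prop}\label{prop_par}
Fix $k,q,1/\rho\in\N$, and let $\Omega=\{0,\frac1q,\dots,1\}$. Let $(I_e)_{e\in E}$ be at most $n$ tuples of at most $k$ distinct stocks each. There is a Boolean circuit of size $n^{O(1)}$ and depth $(\log n)^{O(1)}$ which receives weights $w_e\in\{0,\dots,n\}$ and tables $\phi_e:\Omega^{I_e}\to[-1,1]\cap\frac1q\Z$, and returns numbers $y_e\in[-1,1]\cap\rho\Z$ with the following properties.
\begin{itemize}
\item[(i)] $\sum_ew_e(y_e-\rho)\le\sum_ew_e\phi_e(x_{I_e})$ for all $x\in\Omega^d$.
\item[(ii)] There are $E'\subseteq E$ and a pseudo-model for the tuples $(I_e)_{e\in E'}$ such that $|\E_{\mu_e}\phi_e-y_e|\le\rho$ for $e\in E'$, and $y_e=1$ for $e\notin E'$.
\end{itemize}
\end{prop}

The second result spreads a pseudo-model over a large market in which it is hard to tell from a true model. A \emph{copy} of an option has the same payoff function and strike, and is written on a tuple of distinct stocks of the large market. We suppress the strikes.

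\begin{thm}\label{thm_lift}
Fix a market $\M$ with Lipschitz payoffs, strikes, a pseudo-model with prices $(p_j)$, and $\eta>0$. There is $\zeta\in(0,\frac12)$ such that, for each fixed $R$, a polynomial-time algorithm turns a unique game with $R$ labels into a number $m$ and a market $\M'$ which consists of a list $O_j$ of $m$ copies of each option $j$, and for which the following holds.
\begin{itemize}
\item[(i)] If the value is at least $1-\zeta$, there is a model $Q'$ of $\M'$ with $\frac1m\sum_{o\in O_j}|\E_{Q'}\Psi_o-p_j|\le\eta$ for all $j$.
\item[(ii)] If the value is at most $\zeta$, then for every scenario $S'$ of $\M'$ there is a model $Q$ of $\M$ with $\big|\frac1m\sum_{o\in O_j}\Psi_o(S')-\E_Q\Psi_j\big|\le\eta$ for all $j$.
\end{itemize}
\end{thm}

\section{Proofs and Auxiliary Results}\label{sec_proofs}

\subsection{Proofs of Sections~\ref{sec_main} and~\ref{sec_exa}}
In Theorem~\ref{thm_main}, (ii) implies (iii) with $\varepsilon=c=1/(2\lambda)$. We prove the other two implications.

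\begin{proof}[Proof of Theorem~\ref{thm_main}, (i)$\Rightarrow$(ii)]
Since $V_{\tau,\delta}$ is nondecreasing in $\delta$, we may assume $\delta\le1$. Put $\rho:=1/\lceil14\lambda/\delta\rceil$, $q:=\lceil(L+1)/\rho\rceil$ and $\Omega:=\{0,\frac1q,\dots,1\}$.

\emph{Step 1: Discretization.} Call $b=(j,\sigma)$ a \emph{trade}. By Assumption~\ref{asu_F}~(ii) we can attach to the trades disjoint index sets $E_b$ of polynomial size, options $\Psi_e$ from the catalogue, and convex weights $(\omega_e)_{e\in E_b}$ with $O(\log|\M|)$ binary digits, such that
\begin{equation}\label{eq_comp}
\Big\|\Psi_j-\sum_{e\in E_b}\omega_e\Psi_e\Big\|_\infty\le\rho .
\end{equation}
Each $\Psi_e$ is written on at most $k$ stocks and has flat fee at most $t_{\psi_j}$.

In Steps 1--3 we suppose that we are given $(\widehat K,\widehat\pi)\in\Omega^{3N}$ within $1/q$ of $(K,\pi)$ in each coordinate. For $e\in E_b$ and $x\in\Omega^d$, let $c_e(x)$ be $\Psi_e(x,\widehat K_j)$ rounded to $\Omega$, and let $\phi_e:=\sigma(c_e-\widehat\pi_j^\sigma)$. These tables have bounded size and can be looked up from $\widehat K_j$ and $\widehat\pi_j^\sigma$. We have
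\begin{equation}\label{eq_table}
|c_e(x)-\Psi_e(S,K_j)|\le\rho\quad\text{if }\|x-S\|_\infty\le1/q,\qquad\text{and}\qquad|\widehat\pi_j^\sigma-\pi_j^\sigma|\le\rho .
\end{equation}

\emph{Step 2: The iteration.} We use a multiplicative update in the style of \cite{KW}. Let $h_0:=1/\lceil8N/\varepsilon\rceil$ and $T:=\lceil\rho^{-2}\ln(1/h_0)\rceil$, and start with $h_b^1:=h_0$ for all $b$. In round $s=1,\dots,T$, apply Proposition~\ref{prop_par} with weights proportional to $h_b^s\omega_e$, and call the result $(y^s_e)$. Put $g_b^s:=\sum_{e\in E_b}\omega_ey^s_e$, choose $z_b^s\in\rho\Z\cap[g_b^s-5\rho,g_b^s-4\rho]$, and set
\[
a^s:=-\sum_{b=(j,\sigma)}h_b^s\big(\sigma\widehat\pi_j^\sigma+z_b^s+\rho\big),\qquad h_b^{s+1}:=\min\{1,\ h_b^s(1+\rho z_b^s)\}.
\]
For any $S$ and a nearest grid point $x$, \eqref{eq_comp}, \eqref{eq_table} and Proposition~\ref{prop_par}~(i) give
\[
\sum_bh_b^s\,\sigma\big(\Psi_j(S,K_j)-\widehat\pi_j^\sigma\big)\ge\sum_bh_b^s\Big(\sum_{e\in E_b}\omega_e\phi_e(x)-2\rho\Big)\ge\sum_bh_b^s(g_b^s-3\rho)\ge\sum_bh_b^s(z_b^s+\rho).
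\]
Hence
\begin{equation}\label{eq_round}
(a^s,h^s)\in\Gamma(K),\qquad f(\pi,a^s,h^s)\le-\sum_bh_b^sz_b^s,\qquad -N\le a^s\le6N .
\end{equation}
Let $(\bar a,\bar h)\in\Gamma(K)$ be the average of these $T$ strategies.

\emph{Step 3: The profit.} Fix a round $s$, and take $E'$ and the pseudo-model from Proposition~\ref{prop_par}~(ii). By \eqref{eq_table}, its prices at the true strikes satisfy $\sigma(p_e-\pi_j^\sigma)\le y^s_e+3\rho$. Sufficiency, applied to the market $(\Psi_e)_{e\in E'}$, yields a model $Q$ with $\sigma(\E_Q\Psi_e-\lambda^\sigma p_e)\le t_{\psi_j}$ for $e\in E'$. Therefore
\[
\sigma(\E_Q\Psi_e-\widetilde\pi_j^\sigma)\le\lambda^\sigma(y^s_e+3\rho)-\delta .
\]
This also holds for $e\notin E'$, because then $y^s_e=1$ and the left side is always at most $\lambda^\sigma-\delta$. By \eqref{eq_comp} and $\delta\ge14\lambda\rho$,
\[
\sigma(\E_Q\Psi_j-\widetilde\pi_j^\sigma)\le\lambda^\sigma(g_b^s+3\rho)+\rho-\delta\le\lambda^\sigma(g_b^s-10\rho)\le\lambda^\sigma(z_b^s-5\rho).
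\]
Let $h^*$ attain the maximum in \eqref{eq_V} for the quotes $\widetilde\pi$, and put $u_b:=\lambda^{\sigma-1}h_b^*\in[0,1]$. A minimum over $S$ is at most a $Q$-expectation, so
\begin{equation}\label{eq_compare}
-\lambda^{-1}V_{\tau,\delta}(K,\pi)\le\sum_bu_b(z_b^s-5\rho)\qquad\text{for every }s.
\end{equation}
The function $P(h):=h-u_b\ln h$ is nonnegative on $(0,1]$ and nondecreasing on $[1,\infty)$. Since $|z_b^s|\le2$ and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get
\[
P(h_b^{s+1})-P(h_b^s)\le\rho h_b^sz_b^s-u_b(\rho z_b^s-4\rho^2).
\]
Summing over $s$ and dividing by $\rho T\geq 1$ gives $\frac1T\sum_sh_b^sz_b^s\ge\frac1T\sum_su_b(z_b^s-5\rho)-h_0$. Together with \eqref{eq_round} and \eqref{eq_compare} this shows
\begin{equation}\label{eq_profit}
f(\pi,\bar a,\bar h)\le\lambda^{-1}V_{\tau,\delta}(K,\pi)+\varepsilon/4 .
\end{equation}

\emph{Step 4: The network.} As $T=O(\log(|\M|/\varepsilon))$, all numbers in Step 2 have a common denominator of size $(|\M|/\varepsilon)^{O(1)}$ that is known in advance. So $(\widehat K,\widehat\pi)\mapsto(\bar a,\bar h)$ is computed by a Boolean circuit of polynomial size and polylogarithmic depth. Its gates are realized by $1-x$ and $(x+x'-1)^+$. We decode the output bits by an affine map and clip the result to $[-N,6N]\times[0,1]^{2N}$.

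Rounding the input is discontinuous, and we deal with this by averaging as in \cite{DGP}. Run $J:=\lceil54N^2/\varepsilon\rceil$ instances of the circuit in parallel. For each input coordinate $x$, instance $i\in\{0,\dots,J-1\}$ receives the numbers
\[
\min\{1,(qJx-lJ-i)^+\},\qquad l=0,\dots,q-1.
\]
If they all lie in $\{0,1\}$, their mean is a point of $\Omega$ within $1/q$ of $x$, which the circuit uses as $\widehat x$. Otherwise $qJx\in(lJ+i,lJ+i+1)$ for some $l$, and for given $x$ this happens for at most one $i$. So all but a fraction $3N/J$ of the instances return an element of $\Gamma(K)$ satisfying \eqref{eq_profit}. The others return a strategy with payoff at least $-2N$ and price at most $7N\le\lambda^{-1}V_{\tau,\delta}+9N$.

The network outputs the average of all instances, with $\varepsilon/4$ added to the cash position. Its payoff is at least $\varepsilon/4-6N^2/J\ge0$. Its price is at most $\lambda^{-1}V_{\tau,\delta}+\varepsilon/2+27N^2/J\le\lambda^{-1}V_{\tau,\delta}+\varepsilon$.
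\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}, (iii)$\Rightarrow$(i)]
Suppose that (iii) holds and $\tau$ is not sufficient. Take a market $\M$ with $n$ options, strikes, and a pseudo-model that violate Definition~\ref{def_pseudo}. The model prices form a compact convex set which misses a box. Strict separation gives $y_j\in[0,1]$, signs $\sigma_j$ and $\theta\in(0,1)$ with
\begin{equation}\label{eq_sep}
\sum_{j=1}^ny_j\big(\sigma_j(\E_Q\Psi_j-\lambda^{\sigma_j}p_j)-t_{\psi_j}\big)\ge\theta\qquad\text{for every model }Q.
\end{equation}
Put $\delta:=\theta/(4n(\lambda+1))$ and $\eta:=\theta\delta^2/(48n)$. Take $c$ from (iii), $\zeta$ from Theorem~\ref{thm_lift}, and $R$ from the Unique Games Conjecture. We construct circuits of polynomial size that distinguish games of value at least $1-\zeta$ (``high'') from games of value at most $\zeta$ (``low''). This contradicts Assumption~\ref{asu_C}.

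\emph{Step 1: One market for all games.} Let $\mathcal U_r$ be the market with $r$ stocks which contains, on every tuple of distinct stocks of the right length, $r$ copies of each of the $n$ options. For a suitable $r$ that is polynomial in the size of the game, $\mathcal U_r$ contains the market $\M'$ of Theorem~\ref{thm_lift} for every game of that size. By repeating the lists we may assume $m\ge4/\theta$.

Let $\NN$ be the network for $\mathcal U_r$ given by (iii), and let $s$ be its size. On $[0,1]^{3N}$, changing its parameters and inputs by at most $2^{-P}$ changes the output by at most $2^{O(s^2)-P}$. So a circuit of polynomial size evaluates $\NN$ to any fixed accuracy. The finitely many real strikes and quotes used below are stored in the circuit to the required precision.

\emph{Step 2: The test.} Each option of $\M'$ has a counter, initially $0$, and is \emph{active} while its counter is below $1$. An active $o\in O_j$ is quoted at $\pi_o^\pm:=p_j\pm\delta$, clipped to $[0,1]$. All other options of $\mathcal U_r$ have ask $1$ and bid $0$. Repeat the following.
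\begin{itemize}
\item[(a)] If more than $\theta m/4$ options of $\M'$ are inactive, answer ``low''.
\item[(b)] Compute a rational $(a,h)$ with $h\ge0$ within $\ell^1$-distance $c/8$ of $\NN(K,\pi)$, and compute its price up to $c/8$. If the result exceeds $-c/2$, answer ``high''.
\item[(c)] Put $v_o:=h_o^+\mathbf 1_{\{\pi_o^+<1\}}+h_o^-\mathbf 1_{\{\pi_o^->0\}}$, and add $v/\|v\|_\infty$ to the counters.
\end{itemize}
When (c) is reached, $f(\pi,a,h)\le-3c/8$, while $\mathcal I_S(K,a,h)\ge-c/8$ because $\NN$ is safe. Thus
\begin{equation}\label{eq_gain}
\sum_{o,\sigma}h_o^\sigma\,\sigma(\E_{Q'}\Psi_o-\pi_o^\sigma)>0\qquad\text{for every model }Q'.
\end{equation}
Buying at $1$ and selling at $0$ never gain, so $v\ne0$. Moreover $v$ is supported on active options. Hence each round deactivates an option, there are at most $nm$ executions of (c), and no counter exceeds $2$.

\emph{Step 3: Games of low value.} Suppose that at most $\theta m/4$ options are inactive. Trade $y_j$ units of each active $o\in O_j$ in direction $\sigma_j$. At the prices $\widetilde\pi$, this trade gains at least
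\[
y_j\big(\sigma_j(\Psi_o(S')-\lambda^{\sigma_j}p_j)-t_{\psi_j}\big)-(\lambda+1)\delta
\]
in scenario $S'$. This expression never exceeds $1$, so omitting the inactive options lowers its sum by at most $\theta m/4$. By Theorem~\ref{thm_lift}~(ii) and \eqref{eq_sep}, the total gain is at least
\[
m\big(\theta-n\eta-n(\lambda+1)\delta\big)-\theta m/4\ \ge\ \theta m/4\ \ge\ 1 .
\]
So $V_{\tau,\delta}\le-1$, the price of the network's strategy is at most $-c$, and the test does not stop in (b). It therefore answers ``low''.

\emph{Step 4: Games of high value.} Take $Q'$ from Theorem~\ref{thm_lift}~(i), and call $o\in O_j$ \emph{bad} if $|\E_{Q'}\Psi_o-p_j|>\delta/2$. At most $2n\eta m/\delta$ options are bad. By \eqref{eq_gain},
\[
\sum_{o\text{ bad}}v_o>\frac\delta2\sum_{o\text{ not bad}}v_o .
\]
So the bad options receive at least a fraction $\delta/3$ of each increment. The sum of all counters therefore never exceeds $\frac3\delta\cdot2\cdot\frac{2n\eta m}\delta=\theta m/4$. The test never stops in (a), and it answers ``high''.
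\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fee}]
Given a pseudo-model, let $Q$ be the product of its marginals. Then $Q$ and $\mu_j$ agree on all functions $\sum_{i\in I_j}g_i(S_i)$. So vanilla calls are priced exactly, and $\psi$ up to $2D(\psi)$. This proves the upper bound.

For the lower bound, let $t$ be a sufficient fee. Fix $K$, and write $\psi=\psi(\cdot,K)$ and $k=k_\psi$. We may require the model in Definition~\ref{def_pseudo} to have exactly the marginals $\nu_i$. To see this, add vanilla calls struck at the points of $\Omega\cup\{0,1\}$ and at the midpoints between neighbouring ones. By convexity their prices determine all call prices, and hence the law.

\emph{Step 1: Laws with equal pair marginals.} If finitely supported laws $\mu,\mu'$ on $[0,1]^k$ have the same one- and two-dimensional marginals, then
\begin{equation}\label{eq_pair}
|\E_\mu\psi-\E_{\mu'}\psi|\le2t .
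\end{equation}
Indeed, they form a pseudo-model for the market that lists the same option twice, while a model gives both entries one price.

\emph{Step 2: Exchanging coordinates.} We claim that for all $x,y\in[0,1]^k$ and $A\subseteq\{1,\dots,k\}$,
\begin{equation}\label{eq_cross}
\big|\psi(x)+\psi(y)-\psi(x_A,y_{A^c})-\psi(y_A,x_{A^c})\big|\le261\,t .
\end{equation}
Coordinates with $x_l=y_l$ are assigned to deterministic stocks and ignored from now on. In the others we code $x_l$ by $z_l=1$ and $y_l$ by $z_l=-1$. By \eqref{eq_pair} and linear programming duality, $\psi$ is within $t$ of a multilinear polynomial $P(z)$ of degree at most two on this discrete cube. Let $B=(B_{lm})_{l\in A,m\notin A}$ be the matrix of the coefficients of $z_lz_m$ in $P$. The left side of \eqref{eq_cross} is at most $4|\sum B_{lm}|+4t$.

Let $H\subset\R^2$ be the vertex set of a regular hexagon on the unit circle. Take a stock $(l,v)$ for each coordinate $l$ and each $v\in H$. It has the values $x_l,y_l$ with equal probability, coded by a sign $Z_{l,v}$. Define a positive semidefinite form by
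\[
\langle1,1\rangle=1,\qquad\langle1,Z_{l,v}\rangle=0,\qquad\langle Z_{l,v},Z_{m,v'}\rangle=v\cdot v'.
\]
For each sign vector $s$ and all $v,v'\in H$, list the option $\psi$ on the stocks $(l,s_lv)$ for $l\in A$ and $(m,s_mv')$ for $m\notin A$. Under its measure these stocks have the signs $s_l\xi$ and $s_m\xi'$, where $\xi,\xi'$ are fair signs with $\E\xi\xi'=v\cdot v'$. This is a pseudo-model. So there is a model $Q$, under which all $Z_{l,v}$ are fair signs, that prices each of these options up to $t$. It then prices $P$ on each of these tuples up to $3t$.

Apply this to the four pairs $(\epsilon v,\epsilon'v')$ with $\epsilon,\epsilon'=\pm1$, multiply by $\epsilon\epsilon'/4$, and add. All terms of $P$ cancel except those in $B$. With $U_{l,v}:=(Z_{l,v}-Z_{l,-v})/2\in[-1,1]$ we obtain
\begin{equation}\label{eq_odd}
\Big|\sum_{l\in A,\,m\notin A}B_{lm}s_ls_m\big(\E_Q[U_{l,v}U_{m,v'}]-v\cdot v'\big)\Big|\le3t\qquad\text{for all }s,v,v'.
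\end{equation}
Define random vectors and a matrix by
\[
\alpha_l:=\frac{\sqrt2}6\sum_{v\in H}U_{l,v}\,v,\qquad C_{lm}:=\E_Q[\alpha_l\cdot\alpha_m].
\]
For every unit vector $u$ the mean of $|u\cdot v|$ over $v\in H$ is at most $2/3$, and the mean of $(u\cdot v)^2$ is $1/2$. The first fact gives $|\alpha_l|^2\le8/9$. Multiply the sum in \eqref{eq_odd} by $2\,v\cdot v'$ and average over $v,v'$. This gives
\[
\Big|\sum B_{lm}(C_{lm}-1)s_ls_m\Big|\le4t\qquad\text{for all }s.
\]

Let $\|B\|_*$ be the supremum of $|\sum B_{lm}\langle u_l,u_m\rangle|$ over vectors in the unit ball of a real Hilbert space. Grothendieck's inequality says that this norm is at most $K_G$ times the supremum over signs, and $K_G<1.783$ by \cite{Kri}. Hence $\|B\circ C-B\|_*\le4K_Gt$, where $\circ$ is the entrywise product. On the other hand, regarding $\alpha_l$ as an element of $L^2(Q;\R^2)$ and using the vectors $u_l\otimes\alpha_l$ shows $\|B\circ C\|_*\le\frac89\|B\|_*$. Therefore
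\[
\Big|\sum B_{lm}\Big|\le\|B\|_*\le36K_G\,t .
\]
Since $144K_G+4<261$, \eqref{eq_cross} follows.

\emph{Step 3: Conclusion.} Let $\mu$ be finitely supported on $[0,1]^k$, and let $\nu$ be the product of its marginals. Let $\mu'$ be the law of $(x_A,y_{A^c})$, where $x,y\sim\mu$ and the uniformly random set $A$ are independent. Two coordinates lie on the same side of $A$ with probability $\frac12$. So $\mu'$ has the same pair marginals as $(\mu+\nu)/2$, and \eqref{eq_pair} gives
\[
|2\E_{\mu'}\psi-\E_\mu\psi-\E_\nu\psi|\le4t .
\]
Averaging \eqref{eq_cross} gives $|2\E_\mu\psi-2\E_{\mu'}\psi|\le261t$. Hence $|\E_\mu\psi-\E_\nu\psi|\le265t$.

Thus two laws on a finite grid with the same one-dimensional marginals price $\psi$ within $530t$ of each other. By linear programming duality, $\psi$ is within $265t$ of a function $\sum_ig_i(S_i)$ on that grid. Interpolating the $g_i$ linearly and letting the mesh tend to $0$ yields $D(\psi)\le265t$.
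\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_exa}]
For options on two stocks, any unit vectors $v_i$ define a pseudo-model on $\Omega=\{0,1\}$. In it the variables $2S_i-1$ are fair signs with correlations $v_i\cdot v_l$.

(i) Given a pseudo-model, put $r_{il}:=\int_0^1\langle2\mathbf 1_{\{S_i>s\}}-1,\,2\mathbf 1_{\{S_l>s\}}-1\rangle\,ds$ for the stocks that occur in options. This is a correlation matrix, and a straddle on $i,l$ has price $(1-r_{il})/2$. As in \cite{GW}, let $S_i:=\mathbf 1_{\{G_i>0\}}$ for a centred Gaussian vector $G$ with covariance $r$. This model gives the price $\arccos(r_{il})/\pi$. The difference of the two prices is odd in $r_{il}$, so the stated fee is sufficient.

Conversely, the maximum is attained at $r=-\sqrt{1-4/\pi^2}$. For this $r$ and every $\eta>0$, by \cite{FS} (see also \cite{OW}), there is a finite graph with edge weights summing to one and unit vectors at its vertices such that the weighted mean of $(1-v_i\cdot v_l)/2$ is at least $(1-r)/2-\eta$, while every cut has weight at most $\arccos(r)/\pi+\eta$. By convexity, the weighted mean of $|S_i-S_l|$ over the edges is maximal at a cut. So no smaller fee is sufficient.

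(ii) Take $v_i=(\cos\frac{\pi i}n,\sin\frac{\pi i}n)$ for $i=0,\dots,n$. Each option $(S_{i-1}-S_i)^+$ has price at most $\pi^2/(8n^2)$, and $(S_0-S_n)^+$ has price $\frac12$. The last payoff is at most the sum of the others. Sufficiency would thus give $1/(2\lambda)\le\lambda\pi^2/(8n)$ for all $n$, which is false.

(iii) Take $K=\frac12$ and $S_i\in\{0,1\}$, and let $Z$ be the mean of the signs $2S_i-1$. Under a symmetric law the price is $\E|Z|/4$. Under $\mu$, let the signs equal one common fair sign with probability $\frac14$, and be independent and fair otherwise. Under $\mu'$, draw a fair sign $\xi$ and then independent signs with mean $\xi/2$. Both laws have pair correlations $\frac14$. Moreover $\E_\mu|Z|\le\frac14+k^{-1/2}$ and $\E_{\mu'}|Z|\ge\frac12$. Now apply \eqref{eq_pair}.
\end{proof}

\subsection{Proofs of Section~\ref{sec_tech}}

\subsubsection{Auxiliary Results}
For $\Omega=\{0,\frac1q,\dots,1\}$, the functions $1$ and $\mathbf 1_{\{x_i=\omega\}}$ with $\omega\ne0$ form a basis of $\V$. Collect them in a vector $\Phi(x)$, and let $\Phi_e$ be the subvector belonging to $1$ and to the stocks in $I_e$. For a symmetric matrix $X$, let $X_e$ be the corresponding principal submatrix. Put $M(\mu):=\E_\mu[\Phi_e\Phi_e^\top]$, and let $\|\cdot\|_{\max}$ denote the largest absolute entry. A pseudo-model is then a matrix $X\succeq0$ together with laws $\mu_e$ such that $X_e=M(\mu_e)$. The first lemma is a version of the robustness theorem of \cite{RS}.

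\begin{lem}\label{lem_repair}
For all $k,q\in\N$ and $\rho\in(0,1]$ there is $\eta_0>0$ with the following property. If $X\succeq0$ and laws $\mu_e$ on tuples of at most $k$ stocks satisfy $\|X_e-M(\mu_e)\|_{\max}\le\eta_0$ for all $e\in E'$, then there is a pseudo-model $(\widetilde\mu_e)_{e\in E'}$ with $\|\widetilde\mu_e-\mu_e\|_1\le\rho$ for all $e\in E'$.
\end{lem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $k$ and $q$. Discard the stocks that occur in no tuple, and divide $X$ by the diagonal entry belonging to the function $1$. The errors remain $O(\eta_0)$.

The second moment matrix of $\Phi$ under the uniform law on $\Omega^d$ is $U=uu^\top+\operatorname{diag}(0,\Sigma,\dots,\Sigma)$, where $u=\E\Phi$ and $\Sigma\succ0$ depends only on $q$. With $\gamma:=\rho/4$, let $X':=(1-\gamma)X+\gamma U$, and let $\mu_e'$ be the corresponding mixture of $\mu_e$ and the uniform law.

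In a moment matrix, the diagonal block of stock $i$ is the diagonal matrix formed from the entries of stock $i$ in the row of $1$. Overwrite the diagonal blocks of $X'$ so that this identity holds, and call the result $\widetilde X$. Each block changes by $O(\eta_0)$. For small $\eta_0$ this is absorbed by $\gamma\Sigma$, so $\widetilde X\succeq0$.

The entries of $\Phi_e$, together with the products of two indicators of different stocks, are linearly independent on $\Omega^{I_e}$. Hence $\widetilde X_e=M(\widetilde\mu_e)$ for a signed measure $\widetilde\mu_e$ of mass one with $\|\widetilde\mu_e-\mu_e'\|_1=O(\eta_0)$. Every point has $\mu_e'$-mass at least $\gamma(q+1)^{-k}$. So for small $\eta_0$ the measure $\widetilde\mu_e$ is nonnegative, and $\|\widetilde\mu_e-\mu_e\|_1\le2\gamma+O(\eta_0)\le\rho$.
\end{proof}

Next fix the market and pseudo-model of Theorem~\ref{thm_lift}. We may assume that each of its $d$ stocks occurs in an option. Let $\Omega_i$ be the support of $\nu_i$, and let $1,\chi_{i,1},\chi_{i,2},\dots$ be an orthonormal basis of $L^2(\nu_i)$. For a finite set $G\subset[0,1]$, let $\Delta\subset\R^G$ be the simplex of laws on $G$. For $y_i\in\Delta$, let $\overline\Psi_j((y_i)_{i\in I_j})$ be the expectation of $\Psi_j$ when the stocks are independent with laws $y_i$.

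Let $\RR$ be a finite set. A function $F:\Omega_i^\RR\to\Delta$ expands into monomials $\prod_{r\in A}\chi_{i,a_r}(x_r)$, $A\subseteq\RR$, with coefficients in $\R^G$. Let $\Inf_r^\ell(F)$ be the sum of the squared norms of the coefficients with $r\in A$ and $|A|\le\ell$. It is convex in $F$ and at most $1$, and $\sum_r\Inf_r^\ell(F)\le\ell$.

A \emph{$\gamma$-noisy sample} $\widetilde x$ for option $j$ is obtained as follows. Draw $(x_{i,r})_{i\in I_j}\sim\mu_j$ independently for $r\in\RR$. Then, independently with probability $\gamma$, replace each entry $x_{i,r}$ by a fresh draw from $\nu_i$. The next lemma is the rounding argument of \cite{Rag}, based on the invariance principle of \cite{MOO}.

\begin{lem}\label{lem_inv}
For all $G$ and all $\gamma,\eta\in(0,1)$ there are $\ell\in\N$ and $\xi>0$, not depending on $\RR$, with the following property. If $F_i:\Omega_i^\RR\to\Delta$ satisfy $\Inf_r^\ell(F_i)\le\xi$ for all $i$ and $r$, then there is a model $Q$ with
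\[
\big|\E\,\overline\Psi_j\big((F_i(\widetilde x_i))_{i\in I_j}\big)-\E_Q\Psi_j\big|\le\eta\qquad\text{for all }j.
\]
\end{lem}

\begin{proof}
Let $P_i$ be the polynomial obtained from $F_i$ by multiplying each monomial by $(1-\gamma)^{|A|}$. Let $\Theta_j$ be $\overline\Psi_j$ composed with the Euclidean projection onto $\Delta$ in each argument. It is bounded and Lipschitz. By multilinearity, the first expectation in the lemma equals $\E\,\Theta_j((P_i(X_i))_{i\in I_j})$, where $X_i=(X_i^r)_{r\in\RR}$ and $X_i^r:=(\chi_{i,a}(x_{i,r}))_a$.

Let $Y^r=(Y^r_{i,a})_{i\le d,\,a}$, for $r\in\RR$, be independent centred Gaussian vectors with covariance $\langle\chi_{i,a},\chi_{l,b}\rangle$. They exist because the form is positive semidefinite. For every $j$, the vectors $(X_i^r)_{i\in I_j}$ and $(Y_i^r)_{i\in I_j}$ have equal first and second moments. Given $Y$, draw the stocks independently, stock $i$ from the projection of $P_i(Y_i)$ onto $\Delta$. This defines a single model $Q$ with $\E_Q\Psi_j=\E\,\Theta_j((P_i(Y_i))_{i\in I_j})$ for all $j$.

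It remains to compare the two expectations. Dropping the monomials with $|A|>\ell$ changes $P_i$ by at most $(1-\gamma)^\ell$ in $L^2$, under both $X$ and $Y$. Choose $\ell$ large and mollify $\Theta_j$. At a total cost of $\eta/2$ we may then assume that the $P_i$ have degree at most $\ell$ and that $\Theta_j$ has bounded third derivatives.

Replace $X^r$ by $Y^r$ for one $r$ at a time. At step $r$ write $P_i=A_i+B_iX_i^r$, where $A_i$ and $B_i$ depend only on the other indices. The Taylor expansions of $\Theta_j$ at $(A_i)$ have equal expectations up to second order, so the step costs $O(\sum_i\E|B_i|^3)$.

Each vector $W\in\{X_i^r,Y_i^r\}$ is centred and has finite fourth moments. So $\E(a+b\cdot W)^4\le(a^2+C|b|^2)^2$ for all $a,b$, with a constant $C\geq 1$. Induction over the indices, using Minkowski's inequality, gives Bonami's bound $\|B\|_4\le C^{\ell/2}\|B\|_2$ for multilinear polynomials $B$ of degree at most $\ell$. As $\E|B_i|^2\le\Inf_r^\ell(F_i)$, the total cost is at most
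\[
C'\sum_{i,r}\Inf_r^\ell(F_i)^{3/2}\le C'd\,\ell\sqrt\xi ,
\]
where $C'$ depends on neither $\RR$ nor $\xi$. For small $\xi$ this is at most $\eta/2$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop_par}}
We follow the matrix exponential approach of \cite{AK,Ste}. Set $y_e:=1$ where $w_e=0$, discard these tuples and all unused stocks, and normalize $\sum_ew_e=1$. Let $\mathrm{opt}:=\min_x\sum_ew_e\phi_e(x_{I_e})$. Take $\eta_0$ from Lemma~\ref{lem_repair} for the accuracy $\rho/4$, put $\beta:=\lceil100/(\rho\eta_0)\rceil$, and define
\[
H_e(X):=\min_\mu\big\{\E_\mu\phi_e+\beta\|X_e-M(\mu)\|_{\max}\big\},\qquad H:=\sum_ew_eH_e .
\]
Let $\Pi_e$ be the projection onto the coordinates of $\Phi_e$, and let $W:=\sum_ew_e\Pi_e$. The set
\[
\mathcal X:=\{X\succeq0:\tr(WX)\le k+1\}
\]
contains every matrix $\Phi(x)\Phi(x)^\top$. Hence $\min_{\mathcal X}H\le\mathrm{opt}$.

Each $H_e$ is convex, depends only on $X_e$, and is $\beta$-Lipschitz for $\|\cdot\|_{\max}$. Its subgradients $G_e$ therefore satisfy $-\beta\Pi_e\preceq G_e\preceq\beta\Pi_e$, so that $-\beta W\preceq\sum_ew_eG_e\preceq\beta W$. Parametrize $\mathcal X$ by $X=(k+1)W^{-1/2}Y^\circ W^{-1/2}$, where $Y\succeq0$ has trace one and $Y^\circ$ is $Y$ without its last row and column. As a function of $Y$, $H$ is convex and has subgradients of operator norm at most $B:=(k+1)\beta$.

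We use the following regret bound from \cite{AK}. Let $A_1,\dots,A_T$ be symmetric $n'\times n'$ matrices of operator norm at most $B$, and let $0<\alpha\le1/B$. Let $Y_s$ be $\exp(-\alpha\sum_{r<s}A_r)$ normalized to trace one. Then, for every $Y\succeq0$ of trace one,
\[
\frac1T\sum_{s=1}^T\tr\big(A_s(Y_s-Y)\big)\le\alpha B^2+\frac{\ln n'}{\alpha T}.
\]
Take for $A_s$ a subgradient of $H$ at $Y_s$, for $\alpha$ a small constant, and $T=O(\log n)$. By convexity, the average of the $Y_s$ gives $X\in\mathcal X$ with $H(X)\le\mathrm{opt}+\rho/8$.

Let $\mu_e$ attain $H_e(X)$, and put $r_e:=\|X_e-M(\mu_e)\|_{\max}$ and $E':=\{e:r_e\le\eta_0/2\}$. Since $|\phi_e|\le1$, we have $\beta\sum_ew_er_e\le3$. So the complement of $E'$ has weight at most $\rho/16$. For $e\in E'$ let $y_e$ be $\E_{\mu_e}\phi_e$ rounded to $\rho\Z$, and otherwise let $y_e:=1$. Then
\[
\sum_ew_ey_e\le\mathrm{opt}+\frac\rho8+\frac{2\rho}{16}+\frac\rho2=\mathrm{opt}+\frac{3\rho}4 ,
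\]
which proves (i). Lemma~\ref{lem_repair} proves (ii), again with $3\rho/4$ in place of $\rho$.

We turn to the circuit. All quantities are computed to accuracy $n^{-C}$ for a large constant $C$; note that the diagonal entries of $W$ are at least $n^{-2}$. Errors do not accumulate, because the regret bound holds for arbitrary matrices $A_s$, in particular for the rounded ones that are actually used. As $H$ is Lipschitz, a subgradient computed near $Y_s$ satisfies the subgradient inequality at $Y_s$ up to a polynomially small error. The margins $\rho/4$ and $\eta_0/2$ left above absorb these errors.

The matrices to be exponentiated have norm $O(\log n)$, so Taylor polynomials of degree $O(\log n)$ suffice. A round thus consists of $O(\log n)$ matrix products, of sums, and of linear programs of bounded size solved in parallel, all on numbers with $(\log n)^{O(1)}$ digits. There are $O(\log n)$ rounds, which gives the stated size and depth.\qed

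\subsubsection{Proof of Theorem~\ref{thm_lift}}
We may assume $\eta<1$. Let $k$ be the largest number of stocks in an option, and put $\eta_1:=\eta/4$, $\gamma:=\eta_1/k$ and $T:=\lceil\eta_1^{-2}\rceil$. Choose a grid $G$ so fine that rounding all stocks to $G$ changes each $\Psi_j$ by at most $\eta_1$. Take $\ell$ and $\xi$ from Lemma~\ref{lem_inv} for $G,\gamma,\eta_1$, and put
\[
\zeta:=\eta_1\min\Big\{\frac1k,\ \frac{\xi^2}{4d\ell}\Big\}.
\]

\emph{Step 1: The market.} Enlarge the label set to $\RR:=\{1,\dots,R\}\times\{1,\dots,T\}$, with $\kappa_e$ acting on the first component. This does not change the value of the game. For $x\in\Omega_i^\RR$ define $\kappa_ex$ by $(\kappa_ex)_{\kappa_e(r)}:=x_r$. The stocks of $\M'$ are the triples $(v,i,x)$, where $v$ is a right vertex of the game, $i\le d$ and $x\in\Omega_i^\RR$.

A random copy of option $j$ is drawn as follows. Let $u$ be the left endpoint of a uniformly random edge. For each $i\in I_j$ independently, let $e_i=(u,v_i)$ be a uniformly random edge at $u$. Draw a $\gamma$-noisy sample $\widetilde x$ for option $j$, and write the option on the stocks
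\[
(v_i,\,i,\,\kappa_{e_i}\widetilde x_i),\qquad i\in I_j .
\]
These are distinct because their second components differ. The law of this copy has support of polynomial size. Rounding its probabilities, we compute in polynomial time a common length $m$ and lists $O_j$ whose uniform laws are within total variation distance $\eta_1$ of it. It therefore suffices to prove (i) and (ii) for the random copy, with $3\eta_1$ in place of $\eta$.

\emph{Step 2: Proof of (i).} Let $\Lambda$ be a labelling of the original game that satisfies a fraction $1-\zeta$ of the edges. Under $Q'$, draw $s$ uniformly from $\{1,\dots,T\}$ and give the stock $(v,i,x)$ the price $x_{(\Lambda(v),s)}$.

Each $e_i$ is a uniformly random edge, so with probability at least $1-k\zeta$ all $e_i$ are satisfied. In that case the $Q'$-price of the copy is
\[
\frac1T\sum_{s=1}^T\Psi_j\big((\widetilde x_{i,(\Lambda(u),s)})_{i\in I_j}\big).
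\]
Given the edges, this is the mean of $T$ independent $[0,1]$-valued variables whose expectations are within $k\gamma$ of $p_j$. Hence the expected distance between the $Q'$-price and $p_j$ is at most $k\zeta+k\gamma+T^{-1/2}\le3\eta_1$.

\emph{Step 3: Proof of (ii).} Round the scenario $S'$ to $G$, at a cost of $\eta_1$. Let $f_{v,i}(x)\in\Delta$ be the point mass at the price of the stock $(v,i,x)$. Let $F_{u,i}(x)$ be the mean of $f_{v,i}(\kappa_ex)$ over the edges $e=(u,v)$ at $u$. Because the $e_i$ are independent given $u$, the expected payoff of the random copy given $u$ is $\E\,\overline\Psi_j((F_{u,i}(\widetilde x_i))_{i\in I_j})$.

Call $u$ \emph{exceptional} if $\Inf_r^\ell(F_{u,i})>\xi$ for some $i$ and $r$, and label $u$ by such an $r$. By convexity, at least a fraction $\xi/2$ of the edges $e=(u,v)$ at $u$ then satisfy $\Inf^\ell_{\kappa_e(r)}(f_{v,i})\ge\xi/2$. For each $v$, at most $2d\ell/\xi$ labels have influence at least $\xi/2$ on one of the functions $f_{v,1},\dots,f_{v,d}$. Label $v$ by one of them, uniformly at random, and label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
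\[
\mathbb P(u\text{ exceptional})\cdot\frac{\xi^2}{4d\ell}.
\]
Since the value is at most $\zeta$, we get $\mathbb P(u\text{ exceptional})\le\eta_1$.

For each $u$ that is not exceptional, Lemma~\ref{lem_inv} provides a model $Q_u$ of $\M$ which matches the conditional expected payoffs up to $\eta_1$, for all $j$ simultaneously. For exceptional $u$ let $Q_u$ be any model. The law of $u$ does not depend on $j$, so the mixture $Q:=\E\,Q_u$ has error at most $3\eta_1$ for every $j$.\qed

\end{document}
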